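# Nonparametric estimation of continuous DPPs in polynomial time, for any dimension and any reference measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fanuel and Bardenet proposed to estimate a continuous determinantal point process (DPP) by modelling its kernel with a trace-class operator on a reproducing kernel Hilbert space (RKHS). The resulting likelihood is nonconvex, and their algorithm is not known to recover the process. We prove that this model can be learned in total variation in polynomial time. If the operator has trace at most $R$, then $(R/\varepsilon)^{O(1)}$ samples and operations give accuracy $\varepsilon$. The bound does not depend on the dimension or on the RKHS, and it needs no nondegeneracy assumption. The reference measure may even be unknown and arbitrary: the estimator then selects a DPP sample out of independent draws from the intensity. For stationary processes, one realization suffices. By contrast, if the ground set changes from sample to sample, the problem is as hard as learning parity with noise.

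## 1 Introduction

DPPs describe repulsion between points through the minors of a kernel [Macchi, 1975; Hough et al., 2006]. They are standard models in spatial statistics [Lavancier et al., 2015] and in machine learning [Kulesza and Taskar, 2012]. In both fields, the kernel has to be inferred from observed configurations.

On continuous spaces, practical inference was parametric until Fanuel and Bardenet [2021]. They write the likelihood kernel as $\langle\phi(x),A\phi(y)\rangle$ in an RKHS, penalize $\operatorname{Tr}A$, and run a fixed point iteration. The iteration is monotone, but nothing ensures that its output is close to the process that generated the data. Estimators with risk bounds exist [Baraud, 2013, 2026], without running time guarantees. Binning the space takes exponentially many bins in the dimension, and estimating all Janossy densities is exponential in the number of points.

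We show that the model can nevertheless be learned in time polynomial in $\operatorname{Tr}A$ and $1/\varepsilon$, on any space and for any bounded kernel. This remains true when the reference measure is unknown and too complex to be learned. In other words, estimating a DPP reduces in polynomial time to estimating the law of one of its points. The analysis rests on two dimension-free inequalities for conditional kernels, which may be useful elsewhere.

Section 2 presents the model and earlier work. Section 3 reduces the problem to finitely many signs and states the two inequalities. Section 4 gives the algorithm and Section 5 its guarantees. Proofs are in the Supplementary Material.

### 1.1 Notation and background

**Spaces.** $\mathcal X$ is a standard Borel space with a probability measure $\mu$. $\mathcal H$ is a separable real RKHS on $\mathcal X$, with feature map $\phi$ and measurable kernel $k_{\mathcal H}$ satisfying $k_{\mathcal H}(x,x)\le1$. Arithmetic operations, random draws and evaluations of $k_{\mathcal H}$ have unit cost.

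**Inequalities.** $C$ and $c$ are positive absolute constants that change from line to line. Given a size parameter $L\ge2$, we write
$$a\lesssim b\ \text{ if }\ a\le L^Cb,\qquad a\preccurlyeq b\ \text{ if }\ a\le L^Cb^c .$$
Among quantities bounded by $L^C$, the relation $\preccurlyeq$ is transitive. It survives sums of $L^C$ terms and, by Jensen's inequality, expectations.

**Kernels.** For a signed measure $\nu$, put $(F\nu G)(x,y)=\int F(x,z)G(z,y)\,d\nu(z)$. A *gauge change* replaces $K(x,y)$ by $g(x)K(x,y)g(y)$ with $g=\pm1$. It leaves the DPP unchanged.

## 2 Determinantal point processes and inference

**The model.** A DPP with correlation kernel $\mathsf k$ has correlation functions $\det[\mathsf k(x_i,x_j)]$ with respect to $\mu$. For $R\geq1$, let $\mathcal P(R)$ be the class of DPPs with
$$\mathsf k(x,y)=\langle\phi(x),M\phi(y)\rangle,\qquad M\succeq0,\quad\operatorname{Tr}M\le R .$$
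It contains every L-ensemble of Fanuel and Bardenet with $\operatorname{Tr}A\le R$. Indeed, in that case $M=A^{1/2}(I+A^{1/2}\Sigma A^{1/2})^{-1}A^{1/2}\preceq A$, where $\Sigma=\int\phi\otimes\phi\,d\mu$. Projection kernels are allowed too. Leaving $\mu$ unknown amounts to allowing an arbitrary quality function in the sense of Kulesza and Taskar [2012].

**The estimators.** Fix a probability measure $\pi$ on $\mathcal X$. Give each point an independent uniform mark in $[0,1]$, and keep the letters $\mathcal X,\pi$ for the marked space. Given disjoint cells, order their points by cell and then by mark.

A *selection rule* is a function $\hat\lambda(x\mid\xi)\in[0,b]$. It defines a point process: draw a Poisson process of intensity $b\pi$ on the cells, scan it in order, and keep $x$ with probability $\hat\lambda(x\mid\xi)/b$, where $\xi$ is the set kept so far. The marked output has density $\prod_x\hat\lambda(x)\exp(1-\int\hat\lambda\,d\pi)$ with respect to the Poisson process of intensity $\pi$ [Daley and Vere-Jones, 2003, Ch. 7].

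**Previous work on learning DPPs.** For continuous DPPs, Lavancier et al. [2015] and Biscio and Lavancier [2017] treat parametric families. Baraud [2013, 2026] proves Hellinger bounds for estimators based on tests and on posterior sampling. Jaquard and Keriven [2026] compare linear statistics of discrete and continuous DPPs. We know of no earlier polynomial-time guarantee for the RKHS model.

On finite sets, Rising et al. [2015] recover a kernel from exact principal minors. Urschel et al. [2017] do so from samples, by reading signs from cycles. They need a lower bound on the nonzero entries, and their cost is exponential in the cycle length. The likelihood has exponentially many critical points [Brunel et al., 2017], and maximizing it is NP-hard [Grigorescu et al., 2022]. Nietner [2023] proves hardness of learning for free-fermion laws that do not preserve particle number.

We borrow several ideas. The martingale property of conditional kernels and their minors is due to Bufetov et al. [2021]; see also Georgii and Yoo [2005] and Claeys and Glesner [2021]. Forward-backward neighbourhood selection comes from graphical models [Jalali et al., 2011; Bresler, 2015]. Theorem 2 resembles the correlation inequality of Talagrand [1996], and its proof adapts cluster exploration from percolation. The cells are built by dependent random choice [Fox and Sudakov, 2011].

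## 3 A reduction to finitely many signs

Correlation functions of order at most six can be estimated by convex programming. We show that they determine the kernel up to polynomially many signs, and then identify the sets on which these signs can be recovered.

**Regularizing the data.** Let $\pi=q\mu$ be either $\mu$ itself, or the *normalized intensity*, for which $q(x)=\mathsf k(x,x)/\int\mathsf k(z,z)\,d\mu$. Norms $\|\cdot\|_p$ of kernels refer to $\pi\otimes\pi$.

Delete each observed point with probability $\eta=\varepsilon/(10R)$. What remains is a DPP with respect to $\pi$, with kernel
$$K(x,y)=\frac{(1-\eta)\,\mathsf k(x,y)}{\sqrt{q(x)q(y)}}=\langle v(x),v(y)\rangle .$$
Its eigenvalues $\kappa_i$ satisfy
$$K(x,x)\le R,\qquad \kappa_i\le1-\eta,\qquad\sum_i\sqrt{\kappa_i}\le\sqrt R. \tag{1}$$
For the last bound, the sum is at most the trace norm of $\iota M^{1/2}$, where the inclusion $\iota:\mathcal H\to L^2(\mu)$ has Hilbert–Schmidt norm at most one.

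Next, superpose an independent Poisson process of intensity $\gamma\pi$, with $\gamma=\varepsilon/10$. We call the result $Y$ a *noisy DPP*. From now on $L\ge\max(R,1/\eta,1/\gamma)$.

**Cells.** A *block* is the restriction of $K$ to a pair of cells.

**Proposition 1 (Reduction to signs).** *There is $L_0=(R/\varepsilon)^C$ with the following property. Let $\theta_*,\delta\in(0,1/3)$. With $\operatorname{poly}(L_0,1/\theta_*,1/\delta)$ samples, draws from $\pi$ and operations, one computes disjoint cells $\mathcal C_1,\dots,\mathcal C_N$, with $N\le L_0$, and a symmetric function $\hat K$ bounded by $R$. With probability $1-\delta$, after a gauge change and the deletion of an exceptional set of measure at most $\delta$:*

1. *The integral of $K(x,x)$ outside the cells is at most $\varepsilon/10$.*
2. *Any two points of a cell are joined, for some $2\le\ell\le6$, by a set of $\ell$-step walks inside the cell. This set has $\pi^{\ell-1}$-measure at least $1/L_0$, and $|K|\ge1/L_0$ on every step.*
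3. *There are unknown signs $\sigma_{ij}$, with $\sigma_{ii}=1$, such that $\hat K$ is within $\delta$ of $\sigma_{ij}K$ in $L^1(\mathcal C_i\times\mathcal C_j)$. The diagonals of $\hat K$ and $K$ are within $\delta$ in $L^1(\pi)$.*
4. *For all $i,j$, all $x\in\mathcal C_i$ and $p\in\{2,3\}$, with $\Lambda=L_0\log(1/\theta_*)$,*
$$\int_{\mathcal C_j}|K(x,\cdot)|^p\,d\pi\le\Lambda\max\Big(\iint_{\mathcal C_i\times\mathcal C_j}|K|^p,\ \theta_*^3\Big).$$

The signs are the real difficulty. If the nonzero blocks form a cycle through $n$ cells, the product of their signs first appears in the correlation function of order $n$.

**Conditional kernels.** For a measurable set $S$, let $\nu_S=\pi|_S-\gamma^{-1}\sum_{x\in Y\cap S}\delta_x$ and
$$K_S(x,y)=\Big\langle v(x),\Big(I-\int v\otimes v\,d\nu_S\Big)^{-1}v(y)\Big\rangle,\qquad\lambda_S(x)=\gamma+K_S(x,x). \tag{2}$$
Given $Y\cap S$, these are the kernel and the intensity of $Y$ outside $S$. We measure the dependence between two points by
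$$w_S(x,y)=\mathbb E\,K_S(x,y)^2 .$$
This increases with $S$, starting from $K(x,y)^2$. Call $S$ *$L$-connected* if $w_S\ge1/L$ on $S\times S$.

**Theorem 2 (Transitivity of conditional dependence).** *For every set $S$ and all $a,y\in\mathcal X$,*
$$\int_S w_S(a,x)\,w_S(x,y)\,d\pi(x)\preccurlyeq w_S(a,y).$$

The score of $Y\cap S$ in the direction of a bounded symmetric kernel $\Delta$ is
$$h_S(\Delta)=-\int\Delta(z,z)\,d\nu_S-\iint K_S\,\Delta\,d\nu_S\,d\nu_S .$$

**Theorem 3 (Lower bound on the Fisher information).** *Let $S$ be $L$-connected. Let $\Delta$ be a bounded symmetric kernel on $S\times S$ that vanishes on the diagonal and satisfies $\sup_x\int\Delta(x,\cdot)^2d\pi\lesssim1$. Then*
$$\|\Delta\|_2^2\preccurlyeq\mathbb E\,h_S(\Delta)^2 .$$

These three results are proved in Sections C.1 to C.3.

## 4 Implementation

A *candidate* on a union $S$ of cells is a kernel $K'$ obtained from $K$ by changing the signs of some off-diagonal blocks. The algorithm stores it as $\hat K$ with a list of signs. Its *error* is $\|K'-K\|_2$ on $S\times S$, minimized over gauge changes that are constant on cells.

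Two procedures act on candidates. Both solve linear programs, run in time $\operatorname{poly}(L/\theta_*)$, and fail with probability at most $\theta_*$. We assume $L\ge\Lambda$ and $\theta\ge\theta_*$.

**Proposition 4 (Extend).** *Let $S$ be an $L$-connected union of cells, with a candidate of error at most $\theta$. Suppose that a block between $S$ and another cell $\mathcal C_t$ has squared $L^2$ norm at least $1/L$. Then $S\cup\mathcal C_t$ is $L^C$-connected, and one computes on it a candidate of error $\preccurlyeq\theta$.*

**Proposition 5 (Refine).** *Let $S$ be an $L$-connected union of cells, with a candidate of error at most $\theta\le L^{-C}$. One computes a candidate of error at most $\theta/2$.*

Refine restores the accuracy lost by Extend. Connectivity is restored by dropping the cells that say little about a chosen root cell $\mathcal C_j$, as measured by
$$\Phi_j(S)=\int_{\mathcal C_j}w_S(x,x)\,d\pi(x).$$
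Let $\hat\Phi_j$ be its plug-in estimate under the current candidate. We set $\tau=L_0^{-C}$, $L=\tau^{-C}$ and $\theta_*=L^{-C}$, choosing the exponents in this order.

> **Algorithm 1.** Grow$(j)$
> 1. Start from $S=\mathcal C_j$, where no sign is unknown.
> 2. While a cell $\mathcal C_i\ne\mathcal C_j$ of $S$ has $\hat\Phi_j(S)-\hat\Phi_j(S\setminus\mathcal C_i)\le2\tau$, remove it.
> 3. Consider each cell $\mathcal C_t$ outside $S$, with $t<j$, that has a block to $S$ of estimated squared norm at least $\tau$. Run Extend on $S\cup\mathcal C_t$, then Refine until the error bound is $\theta_*$.
> 4. If one of these cells has $\hat\Phi_j(S\cup\mathcal C_t)-\hat\Phi_j(S)\ge6\tau$, add it and go to step 2. Otherwise return $S^j=S$ and its candidate $K^j$.

> **Algorithm 2.** Estimate
> 1. Regularize the samples and apply Proposition 1.
> 2. Run Grow$(j)$ for $j=1,\dots,N$.
> 3. For $x\in\mathcal C_j$, let $V_x$ be the part of $S^j$ that precedes $x$. Return $\hat\lambda(x\mid\cdot)=\gamma+K^j_{V_x}(x,x)$, clipped to $[0,2L_0^2]$.

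Conditional kernels of candidates are computed by solving a linear system; see Section A.2.

## 5 Theoretical guarantees

**Learning from independent samples.** This is our main result.

**Theorem 6 (Polynomial-time nonparametric estimation).** *Let $P\in\mathcal P(R)$ and $\varepsilon\in(0,1/2)$. From $(R/\varepsilon)^C$ independent samples of $P$, and in time $(R/\varepsilon)^C$, one computes a selection rule whose law $\hat P$ satisfies*
$$d_{\rm TV}(P,\hat P)\le\varepsilon$$
*with probability at least $1-\varepsilon$. The rule is bounded by $(R/\varepsilon)^C$ and is evaluated in that time. This holds in each of two settings:*

*(a) $\pi=\mu$, given draws from $\mu$;*

*(b) $\pi$ is the normalized intensity, with no information on $\mu$.*

The exponent $C$ does not depend on $\mathcal X$, $\mu$ or $k_{\mathcal H}$. Setting (a) is that of Fanuel and Bardenet. In setting (b), any generative model for single points that is accurate to $(\varepsilon/R)^{C}$ in total variation yields a generative model for whole configurations. The proof is in Section C.6.

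**Learning from one realization.** No mixing rate is needed in the stationary case.

**Corollary 7.** *Fix $d$ and $\alpha>d/2$. Consider a stationary DPP on $\mathbb R^d$ with a real kernel whose spectral density satisfies $\int f(\omega)(1+|\omega|^2)^\alpha d\omega\le B$. For $\ell\ge1$, its law on $[0,\ell]^d$ is learned as in Theorem 6 from one realization on a cube. The volume of the cube and the running time are polynomial in $\ell$, $B$ and $1/\varepsilon$.*

## 6 Discussion

The RKHS model can be learned in polynomial time although its likelihood is nonconvex. Section B shows that this depends on all samples sharing one ground set.

Three limitations remain. First, the exponent is large and we have not computed it, so we make no claim about practical performance or optimal rates. Second, the output is a selection rule built from several local kernels. It need not be a DPP, and it does not maximize the penalized likelihood. Third, the kernel must be real, as in the model of Fanuel and Bardenet. For complex Hermitian kernels, minors no longer determine a matrix up to gauge, and (10) below controls only a real part. We did not settle that case.

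# Supplementary Material

**Roadmap.** Section A collects identities and perturbation bounds. Section B treats varying ground sets. Section C contains the deferred proofs.

## A Useful technical results

### A.1 Technical lemmata

Here and in Sections C.2 and C.3, we use only that $K(x,x)\le L$, $\|K\|_{op}\le1-1/L$, $1/L\le\gamma\le1$ and $\pi(\mathcal X)\le1$.

For a bounded function $\beta$ and a bounded symmetric kernel $\Delta$, put
$$\beta_S=(I+K_S\nu_S)\beta,\qquad\Delta_S=(I+K_S\nu_S)\Delta(I+\nu_SK_S).$$
If $\beta=K(\cdot,a)$, then $\beta_S=K_S(\cdot,a)$. A dot denotes the derivative along $K+t\Delta$, so that $\dot K_S=\Delta_S$. For $\mathbf x\in\mathcal X^k$, $k\ge0$, define
$$J_S(\mathbf x)=\det[\gamma\delta_{ij}+K_S(x_i,x_j)],\qquad H_S(\mathbf x)=\dot J_S(\mathbf x)+J_S(\mathbf x)h_S(\Delta).$$
Finally, let $G_S(x,y)=\lambda_S(x)\beta_S(y)-K_S(x,y)\beta_S(x)$.

**Lemma 8.**

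*(a) $|K_S|\le L^2$. The density of $Y\cap S$ with respect to the Poisson process of intensity $\gamma\pi|_S$ is $D_S=\det(I-\int v\otimes v\,d\nu_S)$, and $h_S(\Delta)=\dot D_S/D_S$.*

*(b) Given $Y\cap S$, the process $Y\setminus S$ is a noisy DPP with kernel $K_S$. It obeys the standing bounds with $L^2$ in place of $L$. For $S\subset S'$, we have $\beta_{S'}=\beta_S+K_{S'}\nu_{S'\setminus S}\beta_S$.*

*(c) Let $F\ge0$ be a function of $Y\cap S$ and $n=|Y\cap S|$. Then*
$$\int_{S^k}\mathbb E[J_S(\mathbf x)F(Y\cup\mathbf x)]\,d\pi^k=\mathbb E[n(n-1)\cdots(n-k+1)F(Y)].$$
*Adding $\mathbf x\in S^k$ to $Y$ turns $h_S(\Delta)$ into $H_S(\mathbf x)/J_S(\mathbf x)$. Adding one point $x$ turns $\beta_S(y)$ into $G_S(x,y)/\lambda_S(x)$.*

*(d) $\beta_S(y)$, $G_S(x,y)$ and $H_S(\mathbf x)$ are martingales in $S$. Moreover, for bounded symmetric $B$,*
$$\mathbb E[h_S(B)h_S(\Delta)]=\mathbb E\iint\Delta_S\,B\,d\nu_S\,d\nu_S .$$

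*Proof.* The operator inverted in (2) dominates $I/L$. This bounds $K_S$ and gives $D_S>0$. By the determinant lemma,
$$\gamma^kD_S(Y\cup\mathbf x)=D_S(Y)J_S(\mathbf x). \tag{3}$$

Let $E$ be any bounded kernel. By Hadamard's inequality, Fredholm's series
$$\sum_{n\ge0}\frac{(-1)^n}{n!}\int\det E(\mathbf a,\mathbf z;\mathbf b,\mathbf z)\,d\nu_S^{n}(\mathbf z)$$
converges, also in mean under the Poisson law. It equals $\det(I-E\nu_S)\det[E_S(a_i,b_j)]$ whenever $E_S=(I-E\nu_S)^{-1}E$ exists. The integrands vanish when two $z_i$ coincide. Mecke's formula therefore shows that each term with $n\ge1$ has Poisson mean zero, so the series has mean $\det[E(a_i,b_j)]$.

Take $E=K$. Then $D_S$ is a probability density. By (3) and Mecke's formula, its correlation functions are $\det[\gamma\delta_{ij}+K(x_i,x_j)]$, which are those of $Y$. This proves (a). Part (c) follows from Mecke's formula, the logarithmic derivative of (3), and the Sherman–Morrison formula.

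The factorization $I-E\nu_{S'}=(I-E\nu_S)(I-E_S\nu_{S'\setminus S})$ gives the conditional law and the identity in (b). For the operator bound, let $W_S=\int_Sv\otimes v\,d\pi$. The inverse in (2) is at most $(I-W_S)^{-1}$, while $W_{S^c}\preceq(1-1/L)(I-W_S)$.

For (d), the factorization reduces the martingale property to computing unconditional means. For $\beta_S$ and $G_S$, adjoin $\beta$ to $K$ as an extra column and use minors of order one and two. For $H_S$, differentiate the mean identity along $E=K+t\Delta$. For the last formula, differentiate the identity $\mathbb E_{\rm Poisson}D_S=1$ along $B$ and $\Delta$. ∎

Write $\nu=\nu_{\mathcal X}$ and $m=1+|\nu|(\mathcal X)$. The correlation function of order $n$ is at most $(2L)^n$. Hence, for fixed $p$ and for $f\ge0$ vanishing on diagonals,
$$\mathbb E\Big[m^p\int f\,d|\nu|^k\Big]\lesssim\int f\,d\pi^k\qquad(k\le2). \tag{4}$$
Applying this conditionally, with Lemma 8(b), gives
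$$\mathbb E\Big[\sup_x|\beta_{S'}(x)-\beta_S(x)|^p\ \Big|\ Y\cap S\Big]\lesssim\int_{S'\setminus S}|\beta_S|^p\,d\pi\qquad(p=1,2). \tag{5}$$
In relations involving $\preccurlyeq$, we remove powers of $m$ by Cauchy–Schwarz without comment.

**Lemma 9.** *For disjoint $T,T'$, the joint law of $Y\cap T$ and $Y\cap T'$ is within total variation $\lesssim\|K\|_{L^2(T\times T')}$ of the product of its marginals.*

*Proof.* Let $O=\int v\otimes v\,d\nu_T$ and $O'=\int v\otimes v\,d\nu_{T'}$. The likelihood ratio is
$$\frac{D_{T\cup T'}}{D_TD_{T'}}=\det\big(I-(I-O)^{-1}OO'(I-O')^{-1}\big).$$
Its logarithm is at most $L^2$ times the trace norm of $OO'$, which is $\lesssim\iint|K|\,d|\nu_T|\,d|\nu_{T'}|$. Total variation is at most the mean positive part of the log-ratio. Conclude with (4). ∎

### A.2 Plug-in evaluation

Candidates need not be positive semi-definite. For a kernel $K'=K+\Delta$, define $K'_U$ as $(I-K'\nu_U)^{-1}K'$ clipped to $[-2L^2,2L^2]$, and as zero if the inverse does not exist.

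**Lemma 10.** *Let $\omega\ge|\nu_U|$ be a finite measure, $\bar m=1+\omega(\mathcal X)$, and $Z=\|\Delta\|_{L^3(\omega\otimes\omega)}$. Then*
$$\|K'_U-K_U\|_{L^3(\omega\otimes\omega)}\lesssim\bar m^CZ,\qquad\|K'_U-K_U-\Delta_U\|_{L^{3/2}(\omega\otimes\omega)}\lesssim\bar m^CZ^2 .$$

*Proof.* In $L^3(\omega\otimes\omega)$, Hölder's inequality gives $\|F\nu_UG\|\le\bar m^{1/3}\|F\|\|G\|$. If $Z\le(L\bar m)^{-C}$, the unclipped difference is the convergent series
$$\sum_{n\ge0}[(I+K_U\nu_U)\Delta\nu_U]^n\Delta_U,$$
and both bounds follow. Clipping reduces this difference, and changes it pointwise by at most its square. For larger $Z$, both bounds follow from the boundedness of $K'_U$ and $K_U$. ∎

Adding $\delta_x$ to $\omega$ gives a bound at the point $(x,x)$.

**Numerical errors.** The algorithm makes three substitutions.

- It replaces $\pi$ by the empirical measure of $n$ fresh draws, so that $K'_U$ solves a finite linear system. This moves $\int v\otimes v\,d\nu_U$ by at most $L/\sqrt n$ in root mean square Hilbert–Schmidt norm. Off an event of probability $\lesssim1/n$, the inverse in (2) stays bounded by $2L$, and Lemma 10 applies to the new measure. The terms involving $K_U$ and $\Delta_U$ change by $\preccurlyeq1/n$ in mean.
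- It replaces expectations by averages over $n$ fresh samples. All our statistics are $\lesssim m^C$, so Chebyshev's inequality applies.
- It uses $\hat K$, which adds to $\Delta$ a bounded term of $L^1$ norm $\lesssim\delta$.

Every estimate derived below from Lemma 10 thus holds for the computed quantities, with an extra error and a failure probability that are both $\preccurlyeq\delta+1/n$. We take $n=(L/\theta_*)^C$ and then $\delta=n^{-C}$, which makes both much smaller than $\theta_*^3$.

With high probability, no point handled after Proposition 1 then lies in the exceptional set, so we delete that set from $\mathcal X$. We also delete the points at which a Monte Carlo threshold test errs by more than half its threshold. By Hoeffding's inequality, they have exponentially small measure.

## B Extra result: hardness for varying ground sets

In a conditional DPP [Kulesza and Taskar, 2012], each observation comes with its own ground set $\mathcal Z$. It is drawn from the L-ensemble with matrix $\mathbf A_{\mathcal Z\mathcal Z}$, for one unknown matrix $\mathbf A$. The following reduction is in the spirit of Kearns et al. [1994].

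**Proposition 11.** *Suppose that no polynomial-time algorithm learns $u\in\{0,1\}^n$ from uniform $x$ and labels $\langle u,x\rangle\bmod2$ flipped with probability $1/10$. Then no polynomial-time algorithm learns a sampler for conditional DPPs on $2n$ items to average total variation $1/100$. This holds even for real symmetric $\mathbf A$ with spectrum in $[1,9n^2]$.*

*Proof.* The items are $(i,a)\in\mathbb Z_n\times\{0,1\}$. Let $\mathbf G$ be the Gram matrix of the vectors $e_i-(-1)^{au_i}e_{i+1}$. Put $\mathbf A=\mathbf I+n^2\mathbf G$ and $\mathcal Z_x=\{(i,x_i):i\in\mathbb Z_n\}$.

The set $\mathcal Z_x$ is a signed cycle of parity $b=\langle u,x\rangle\bmod 2$. Its proper subsets are unions of paths, so their minors depend on neither $u$ nor $x$. Its Gram matrix has eigenvalues $2-2\cos(\pi(2k+b)/n)$. Multiplying them out, the probability $p_b$ of selecting all of $\mathcal Z_x$ tends to
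$$\frac{\cosh1-(-1)^b}{\cosh\sqrt2-(-1)^b},\qquad\text{so }\ p_0\approx0.46,\quad p_1\approx0.80 .$$

For large $n$, the equations $0.9a_b+0.1a_{1-b}=p_b$ have a solution in $[0,1]^2$. Given a noisy label $y$, output $\mathcal Z_x$ with probability $a_y$. Otherwise output a proper subset drawn from the fixed conditional law. This simulates the conditional DPP.

A learned sampler is within $0.1$ of the truth for $90\%$ of the $x$, and so reveals their parity. Comparing $x$ with $x+e_i$ for random $x$ recovers $u_i$. ∎

## C Deferred proofs

### C.1 Proof of Proposition 1

**Correlation functions.** For $k\le6$, write $\rho_k=\det[K(x_i,x_j)]=F/Q$, where
$$F=(1-\eta)^k\det[\mathsf k(x_i,x_j)],\qquad Q=\prod_iq(x_i).$$
Both lie in the RKHS $\mathcal G$ of $\prod_i(1+k_{\mathcal H}(x_i,y_i)^2)$, with norms at most $B=(R/\varepsilon)^C$. Indeed, each term of the determinant has norm at most $\|M\|_{HS}^k$. In setting (b), we also use that the mean number of points is at least $\varepsilon/4$; see Section C.6. Since $\pi(q<t)\le t$, we have $\pi^k(Q<t^k)\le kt$.

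Let $\Psi$ be the feature map of the square of the kernel of $\mathcal G$. Find $\hat F,\hat Q$ of norm at most $B$ that satisfy the empirical versions of
$$\Big\|\int(\rho_k\hat Q-\hat F)\Psi\,d\pi^k\Big\|\le t',\qquad\int(1-\hat Q/t^k)_+\,d\pi^k\le2kt .$$
Integrals against $\rho_k\pi^k$ are estimated by sums over distinct $k$-tuples of the thinned samples. By the representer theorem, this is a finite convex program.

Both constraints converge uniformly over the ball at the Monte Carlo rate. The first is given by Hilbert–Schmidt operators, and the second is a Lipschitz loss on an RKHS ball. With polynomially many samples, $(F,Q)$ is therefore strictly feasible, and any solution satisfies the true constraints with right-hand sides $2t'$ and $3kt$.

Pairing the first constraint with $F\hat Q-\hat FQ$ gives
$$\int Q\,(\rho_k\hat Q-\hat F)^2\,d\pi^k\le4B^2t'.$$
Off a set of measure $7kt$, we have $Q\ge t^k$ and $\hat Q\ge t^k/2$. So $\hat F/\hat Q$, clipped to $[0,R^k]$, estimates $\rho_k$ in $L^1$ to any inverse polynomial accuracy $\delta_1$.

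**Six points at a time.** Real symmetric matrices with the same principal minors are conjugate by a diagonal sign matrix [Engel and Schneider, 1980]. Łojasiewicz's inequality states that two continuous nonnegative semialgebraic functions with the same zeros on a compact semialgebraic set are each bounded by a constant times a positive power of the other [Bochnak et al., 1998, Cor. 2.6.7].

For $6\times6$ matrices with entries bounded by $R$, the distance up to gauge is thus $\preccurlyeq$ the largest difference of principal minors. Read the diagonal and the moduli from the estimates of $\rho_1,\rho_2$, and try all sign patterns. This recovers $K$ on six points up to gauge, with mean error $\preccurlyeq\delta_1$.

**Cells.** We describe the construction for $|K|$ and treat estimation errors afterwards. By (1) and Hölder's inequality, the restriction $K_{U,U'}$ of $K$ to any rectangle satisfies
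$$\|K_{U,U'}\|_{\rm tr}\le R^{1/3}\|K_{U,U'}\|_2^{2/3}. \tag{6}$$
Hence, if $\int_UK(x,x)\,d\pi\ge a$, then $\{|K|\ge2\rho\}$ has measure at least $2\rho$ in $U^2$, where $\rho=(a/2R)^3$.

Let $U$ be the uncovered set, and suppose this integral exceeds $\varepsilon/40$. With probability at least $\rho$, a random *hub* $z$ has a neighbourhood $V=\{x\in U:|K(x,z)|\ge\rho\}$ of measure at least $\rho$. On $V$, we have $K(x,x)\ge\rho^2/R$. The same argument then gives an inverse polynomial $r$ such that the graph $\{|K|\ge r\}$ has measure at least $r$ in $V^2$.

Call a pair *bad* if its common neighbourhood in this graph has measure below $r^2/100$. The neighbourhood $\mathcal N$ of a random point satisfies
$$\mathbb E\big[\pi(\mathcal N)^2-50\,\pi^2(\text{bad pairs in }\mathcal N)\big]\ge r^2/2 .$$
Sampling thus finds $\mathcal N$ with measure at least $r/2$ and at most $1/50$ of its pairs bad. Let $\mathcal N'$ consist of its points that are bad with at most a fifth of $\mathcal N$, so that $\pi(\mathcal N')\ge0.9\,\pi(\mathcal N)$. The new cell is $\mathcal N'$ together with the points of $V$ whose neighbourhood in $\mathcal N'$ has measure at least $r^2\pi(\mathcal N)/2000$.

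By Markov's inequality, the points of $\mathcal N'$ with more than $r^2/200$ of their neighbours outside the cell have measure at most $0.1\,\pi(\mathcal N)$. So any $x,x'\in\mathcal N'$ have a set of midpoints of measure at least $0.4\,\pi(\mathcal N)$, each joined to both by two-step walks in the cell of measure at least $r^2/200$. Any other point of the cell reaches $\mathcal N'$ in one step. This gives item 2. Each cell has measure at least $r/4$, which bounds $N$.

**Trimming.** For a triple $(i,j,p)$, let $b$ be the current maximum in item 4. If the triple is untreated, or $b$ has halved since it was last treated, delete the points of $\mathcal C_i$ whose row integral exceeds $\Lambda b/8$. Each deletion has measure at most $8/\Lambda$, and there are $O(N^2\log(R/\theta_*))$ deletions. For $L_0$ large enough, items 1 and 2 survive, and item 4 holds at the end.

The algorithm runs these steps with the estimate of $|K|$ and with Monte Carlo integrals. Declare a point exceptional if one of its Monte Carlo tests fails, or if its error along its row or against a hub exceeds $\delta_1^c$. Take $\delta_1$ to be a large power of $\delta\theta_*/L_0$. Then the exceptional set has measure at most $\delta$, and items 1, 2 and 4 pass to $K$ with constant factor losses.

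**Signs.** Fix the gauge so that $K(x,z_i)>0$ on $\mathcal C_i$, where $z_i$ is the hub. The triple $(z_i,x,y)$ then determines $K(x,y)$ inside $\mathcal C_i$.

For $i\ne j$, search a fresh sample of pairs for $(x',y')\in\mathcal C_i\times\mathcal C_j$ with estimated modulus at least $\delta/4$. If there is none, estimate the block by zero. Otherwise, recover $K$ on $(z_i,z_j,x',y',x,y)$. Choose the gauge that makes the five entries $z_ix$, $z_ix'$, $z_jy$, $z_jy'$ and $x'y'$ positive. The entry $xy$ then estimates $\operatorname{sign}K(x',y')\cdot K(x,y)$.

Hubs and reference pairs come from polynomially many random points, whose number does not depend on $\delta_1$. Markov's inequality and a union bound show that the six-point error, integrated over $(x,y)$, is small for all of them. This proves item 3. ∎

### C.2 Proof of Theorem 2

An *exploration* of $S$ starts from $S_0=\emptyset$ and sets $S_{k+1}=S_k\cup F_k$. The *front* $F_k\subset S\setminus S_k$ is chosen using the observations $\mathcal F_k$ made in $S_k$. We write $K_k,\beta_k,\dots$ for the quantities at $S_k$. By induction, Lemma 8(b), Lemma 8(d) and (5) hold along explorations. We may assume that the small quantities $e$ below are at most one.

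Let $|\beta|\lesssim1$. By Lemma 8(c), $\int_S\mathbb E\,G_S(x,y)^2d\pi(x)\preccurlyeq\mathbb E\beta_S(y)^2$. Since $G$ and $\beta$ are martingales, every exploration satisfies
$$\mathbb E\int_S\beta_k(x)^2K_k(x,y)^2\,d\pi(x)\preccurlyeq\mathbb E\,\beta_S(y)^2 . \tag{7}$$

The *exploration from $y$ at level $r$* uses $F_k=\{x\in S\setminus S_k:|K_k(x,y)|>r\}$. The fronts are disjoint, so some deterministic $k\le1/r$ has $\mathbb E\,\pi(F_k)\le r$. At this index,
$$\mathbb E\int_{S\setminus S_k}K_k(\cdot,y)^2\,d\pi\lesssim r. \tag{8}$$

**Lemma 12.** *Let $M_0$ be a deterministic function with $|M_0|\lesssim1$. Suppose that, at every level, the exploration from $y$ carries adapted functions $M_k$ with*

*(i) $\mathbb E\int_{S\setminus S_k}|M_k|\,K_k(\cdot,y)^2\,d\pi\preccurlyeq e$;*

*(ii) $\sup_x\mathbb E|M_{k+1}(x)-M_k(x)|\preccurlyeq\mathbb E\int_{F_k}|M_k|\,d\pi$.*

*Then $\int_S|M_0|\,w_S(\cdot,y)\,d\pi\preccurlyeq e$.*

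*Proof.* By (i), $\mathbb E\int_{F_l}|M_l|\lesssim e^c/r^2$. By (ii), $\mathbb E|M_l(x)-M_0(x)|\lesssim e^c/r^3$ for $l\le1/r$. Summing over fronts gives $\mathbb E\int_{S_k}|M_0|\lesssim e^c/r^4$.

At the index in (8), inequality (5) gives $\mathbb E\int_{S\setminus S_k}K_S(\cdot,y)^2\lesssim r$. Split $\mathbb E\int_S|M_0|K_S(\cdot,y)^2$ along $S_k$. It is $\lesssim e^c/r^4+r$, and we take $r=e^{c/5}$. ∎

Take $M_k=\beta_k$. Conditions (i) and (ii) follow from (7) and (5), so
$$\int_S|\beta|\,w_S(\cdot,y)\,d\pi\preccurlyeq\mathbb E\,\beta_S(y)^2 . \tag{9}$$

Next we show that observing a region far from $a$ does not change what is near $a$.

**Lemma 13.** *For $T\subset S$ and any $a,x$,*
$$\mathbb E\,\big|\mathbb E[K_S(a,x)^2\mid Y\cap T]-w_S(a,x)\big|\preccurlyeq e:=\int_Tw_S(a,\cdot)\,d\pi .$$

*Proof.* Explore $S\setminus T$ from $a$ at level $r$. Apply (7) with $\beta=K(\cdot,a)$ and integrate over $y\in T$. This gives $\mathbb E\iint_{F_k\times T}K_k^2\lesssim e^c/r^2$.

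By Lemma 9, applied given $\mathcal F_k$, revealing $F_k$ moves the conditional law of $Y\cap T$ by $\lesssim e^c/r$ in mean total variation. So for $k\le1/r$, the observations $\mathcal F_k$ and $Y\cap T$ are within $\lesssim e^c/r^2$ of being independent.

Take $k$ as in (8). The martingale property gives $\mathbb E\int_TK_k(\cdot,a)^2\le e$. Then (5) yields $\mathbb E(K_S-K_k)(a,x)^2\lesssim r+e$. Thus $K_S(a,x)^2$ is close to a bounded variable that is nearly independent of $Y\cap T$. Choose $r$ to be a small power of $e$. ∎

To prove Theorem 2, apply Lemma 12 with $M_k(x)=\mathbb E[K_S(a,x)^2\mid\mathcal F_k]$ and $e=w_S(a,y)$. Condition (ii) is Lemma 13, applied given $\mathcal F_k$ with $T=F_k$. For (i), apply (9) given $\mathcal F_k$, with $\beta=K_k(\cdot,y)$ and target point $a$:
$$\int_{S\setminus S_k}|K_k(\cdot,y)|\,M_k\,d\pi\preccurlyeq\mathbb E[K_S(a,y)^2\mid\mathcal F_k].$$
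Taking expectations gives (i). ∎

### C.3 Proof of Theorem 3

Write $h_U=h_U(\Delta)$ and $e=\mathbb E h_S^2$. For any set $U$, we have $\dot J_U(x)=\Delta_U(x,x)$ and
$$\dot J_U(x,y)=\lambda_U(x)\Delta_U(y,y)+\lambda_U(y)\Delta_U(x,x)-2K_U(x,y)\Delta_U(x,y).$$
Therefore
$$|\Delta_U(y,y)|+|K_U(x,y)\Delta_U(x,y)|\lesssim|h_U|+|H_U(x)|+|H_U(y)|+|H_U(x,y)|, \tag{10}$$
and the first term is already $\lesssim|h_U|+|H_U(y)|$.

**The case $|\Delta|\lesssim1$.** Here $|h_U|$ and $|\Delta_U|$ are $\lesssim m^2$. Put
$$e(y)=\mathbb E\Big[h_S^2+H_S(y)^2+\int_S\big(H_S(x)^2+H_S(x,y)^2\big)\,d\pi(x)\Big].$$
Lemma 8(c) gives $\int_Se(y)\,d\pi\lesssim\mathbb E[m^2h_S^2]\preccurlyeq e$. By (10) and the martingale property, every exploration satisfies
$$\mathbb E\,\Delta_k(y,y)^2+\mathbb E\int_SK_k(\cdot,y)^2\Delta_k(\cdot,y)^2\,d\pi\lesssim e(y). \tag{11}$$

Fix $y$ and let $\beta=\Delta(\cdot,y)$. Explore with $F_k=\{x\in S\setminus S_k:|\Delta_k(x,y)|>r\}$ for $k\le1/r$. By (11), $\mathbb E\int_{F_k}K_k(\cdot,y)^2\lesssim e(y)/r^2$. By (5) and orthogonality of increments, $\mathbb E(K_k-K)(x,y)^2\lesssim e(y)/r^3$ for each $x$. Summing over fronts gives
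$$\mathbb E\int_{S_k}K(\cdot,y)^2\,d\pi\lesssim e(y)/r^4 .$$
The same holds with $|\nu|$ in place of $\pi$, because conditional intensities are $\lesssim1$.

The identity $\Delta_k(I-\nu_kK)=(I+K_k\nu_k)\Delta$ reads
$$\Delta_k(x,y)-\beta_k(x)=\int_{S_k}\Delta_k(x,z)K(z,y)\,d\nu(z).$$
Hence $\mathbb E\sup_x(\Delta_k(x,y)-\beta_k(x))^2\preccurlyeq e(y)/r^4$.

Choose $k$ with $\mathbb E\,\pi(F_k)\le r$, so that $\mathbb E\int_{S\setminus S_k}\Delta_k(\cdot,y)^2\preccurlyeq r$. By (5) and (11),
$$\mathbb E\,\beta_S(y)^2\lesssim\mathbb E\,\beta_k(y)^2+\mathbb E\int_{S\setminus S_k}\beta_k^2\,d\pi\preccurlyeq r+e(y)/r^4 .$$
Take $r=e(y)^{1/5}$. By (9) and $L$-connectedness, $\int_S|\Delta(\cdot,y)|\,d\pi\preccurlyeq e(y)$. Integrating over $y$ proves this case.

**The general case.** Fix $x,y\in S$. Since $w_S\ge1/L$ and $|K_S|\le L^2$, the event $K_S(x,y)^2\ge1/(2L)$ has probability at least $1/(2L^5)$. The row bound and (4) give $\mathbb E|\Delta_S(x,y)-\Delta(x,y)|\lesssim1$.

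By Markov's inequality, there is $b=L^C$ such that, with probability at least $1/(4L^5)$, this event occurs together with $m\le b$ and $|\Delta_S(x,y)-\Delta(x,y)|\le b/2$. Let $\Delta''=\Delta\,1\{|\Delta|>b\}$. Then
$$\|\Delta''\|_2^2\lesssim\mathbb E\Big[1\{m\le b\}\iint_{S^2}K_S^2\Delta_S^2\,d\pi^2\Big]\lesssim e,$$
by (10) and Lemma 8(c). By (4), $\mathbb E\,h_S(\Delta'')^2\lesssim\|\Delta''\|_2^2\lesssim e$. Apply the first case to $\Delta-\Delta''$. ∎

### C.4 Proof of Proposition 4

**Adding one layer.** Let $S$ be $L$-connected and split into at most $L$ parts $S_i$, each inside a cell. Suppose $K$ is known on $S$ to error $\theta$. Let $T\subset\mathcal C_t\setminus S$, and suppose that one part $S_0$ satisfies $\int_{S_0}K(x,\cdot)^2d\pi\ge1/L$ for all $x\in T$.

Since $w\ge K^2$, Theorem 2 bounds $w_S$ from below on $T\times S$, and then on $T\times T$. So $S\cup T$ is $L^C$-connected.

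For $x\in T$, we know a row $u_x$ that equals $\sigma_iK(x,\cdot)$ on $S_i$, with unknown signs $\sigma_i$ independent of $x$. For a symmetric matrix $Q$ with unit diagonal and entries in $[-1,1]$, put
$$B_x^Q(y,y')=Q_{ii'}\,u_x(y)u_x(y')\quad\text{on }S_i\times S_{i'} .$$
With $Q^*=\sigma\sigma^\top$, the resolvent identity gives $\lambda_S(x)=\gamma+K(x,x)-h_S(B_x^{Q^*})$.

Let $b_{ii'}(x)$ be the coefficient of $Q_{ii'}$ in $h_S(B_x^Q)$. It is a score, so it has mean zero. Lemma 8(b) then shows that $Q^*$ solves the linear equations
$$\mathbb E\sum_{x\in Y\cap T}b_{ii'}(x)+\int_T\mathbb E\big[b_{ii'}(x)\,h_S(B^Q_x)\big]\,d\pi(x)=0 .$$
By Lemma 10, their plug-in coefficients have error $\preccurlyeq\theta$. Choose $Q$ to minimize the largest plug-in violation. Multiplying the equations by $Q_{ii'}-Q^*_{ii'}$ and summing gives
$$\int_T\mathbb E\,h_S(B_x^Q-B_x^{Q^*})^2\,d\pi\preccurlyeq\theta .$$
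By Theorem 3, $\int_T\|B_x^Q-B_x^{Q^*}\|_2^2\,d\pi\preccurlyeq\theta$. Keeping only the terms on $S_0\times S_i$,
$$\sum_i(Q_{0i}-\sigma_0\sigma_i)^2\,\|K\|^2_{L^2(T\times S_i)}\preccurlyeq\theta .$$
So the signs of $Q_{0i}$ determine $K$ on $T\times S$ with error $\preccurlyeq\theta$, up to the factor $\sigma_0$. For the first layer, this factor only fixes the gauge of $\mathcal C_t$. For later layers, $S_0\subset\mathcal C_t$ and $\sigma_0=1$.

**Adding the cell.** Let $T_0$ consist of the points of $\mathcal C_t$ whose squared row norm in the given block is at least $1/(2L)$. Its measure is at least $L^{-C}$. Obtain $T_{k+1}$ from $T_k$ by adding the points of $\mathcal C_t$ with $\int_{T_k}K(x,\cdot)^2d\pi\ge\zeta/L^2$.

By induction, the $k$-step walks from a point outside $T_k$ to $T_0$, with $|K|\ge1/L$ on every step, have measure at most $k\zeta$. For a small enough $\zeta=L^{-C}$, item 2 of Proposition 1 forces $T_6=\mathcal C_t$.

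Seven layers therefore suffice, and only a bounded number of exponents is lost. Finally, choose the candidate nearest to the resulting kernel. This at most doubles the error. ∎

### C.5 Proof of Proposition 5

This is one step of Fisher scoring. Let $B_a$ range over the symmetrized off-diagonal blocks of $K'$ with estimated norm at most $2\theta$. These include all the wrong blocks, so
$$\Delta=K'-K=2\sum_at_a^*B_a,\qquad t_a^*\in\{0,1\}.$$
Item 4 of Proposition 1 gives $\sup_x\int B_a(x,\cdot)^2d\pi\lesssim\theta^2$. We claim that also
$$\|B_a\|_3^3\lesssim\theta^{8/3}. \tag{12}$$

By the singular value decomposition, $|K(x,y)|\le\sqrt{f(x)g(y)}$ almost everywhere on the block, where $\int f=\int g$ is its trace norm. By (6), this norm is at most $\zeta=R^{1/3}(3\theta)^{2/3}$. The sets $\{f>4\Lambda\zeta\}$ and $\{g>4\Lambda\zeta\}$ each have measure at most $1/(4\Lambda)$. By item 4, together they contribute at most $\frac12\max(\iint|K|^3,\theta_*^3)$ to $\iint|K|^3$. The rest contributes at most $4\Lambda\zeta(3\theta)^2$. This proves (12).

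Let $h_a=h_S(B_a)$, and let $h_a'=-\iint K'_SB_a\,d\nu_S\,d\nu_S$ be its plug-in version. Put $Z=\sum_a\|B_a\|_{L^3(|\nu_S|^2)}$. Lemma 10 and Hölder's inequality give
$$|h_a|+|h'_a|\lesssim m^CZ,\qquad|h'_a-h_a|\lesssim m^CZ^2,$$
$$\Big|h'_a-h_a+\iint\Delta_SB_a\,d\nu_S\,d\nu_S\Big|\lesssim m^CZ^3 .$$
By (4) and (12), $\mathbb E[m^CZ^3]\lesssim\theta^{8/3}$. Using Lemma 8(d), for any $t$ with entries in $[0,1]$,
$$\mathbb E\Big[h'_a\Big(1+2\sum_bt_bh'_b\Big)\Big]=2\,\mathbb E[h_a\,h_S(\Delta^t)]+O(L^C\theta^{8/3}),\qquad\Delta^t=\sum_b(t_b-t_b^*)B_b .$$

Choose $t$ to minimize the largest absolute value of the left side. Comparing with $t^*$ and summing against $t_a-t_a^*$ gives $\mathbb E\,h_S(\Delta^t)^2\lesssim\theta^{8/3}$. Theorem 3, applied to $\Delta^t/\theta$, yields $\|\Delta^t\|_2\lesssim\theta^{1+c}$.

Flip the blocks with $t_a>1/2$. Any block that is then wrong has $|t_a-t_a^*|\ge1/2$. The new error is at most $4\|\Delta^t\|_2$, which is at most $\theta/2$ when $\theta\le L^{-C}$. ∎

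### C.6 Proof of Theorem 6

We may assume that $R/\varepsilon$ exceeds a large constant. Then $L\ge\Lambda$.

**Access to $\pi$.** In setting (b), return the empty process if fewer than a fraction $\varepsilon/2$ of the samples are nonempty. Otherwise, with high probability, the mean number of points is at least $\varepsilon/4$. To draw from $\pi$, accept a fresh sample $\xi$ with probability $\min(1,|\xi|/n_0)$ and return a uniform point of it. The size $|\xi|$ is a sum of independent Bernoulli variables with mean at most $R$ [Hough et al., 2006]. A polynomial $n_0$ thus makes the bias exponentially small.

**The potential.** Here the size parameter is $L_0$. For $T$ disjoint from $S$, put $\mathcal D(S,T)=\iint_{\mathcal C_j\times T}w_S$. We claim
$$\mathcal D(S,T)^2\lesssim\Phi_j(S\cup T)-\Phi_j(S)\lesssim\mathcal D(S,T). \tag{13}$$
By the martingale property, the middle term is $\int_{\mathcal C_j}\mathbb E(K_{S\cup T}-K_S)(x,x)^2\,d\pi$. So (5) gives the upper bound. By Lemma 8(c) and (d), given $Y\cap S$,
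$$\operatorname{Cov}\big(K_{S\cup T}(x,x),\,|Y\cap T|\big)=-\int_TK_S(x,\cdot)^2\,d\pi .$$
Cauchy–Schwarz gives the lower bound.

**The invariant of Grow.** We show that whenever step 3 starts, $S$ is $L$-connected and its candidate has error at most $\theta_*$.

Suppose the error bound holds on entering step 2. Removing cells does not increase the error. By Lemma 10, $\hat\Phi_j$ is accurate to $\tau/2$. After step 2, (13) therefore gives $\iint_{\mathcal C_j\times\mathcal C_i}w_S\ge\tau/L_0^C$ for every remaining cell $\mathcal C_i\neq\mathcal C_j$.

Each cell is $L_0^C$-connected, by Theorem 2 and Jensen's inequality along the walks of Proposition 1. Apply Theorem 2 through $\mathcal C_i$ and then through $\mathcal C_j$. This gives $w_S\ge(\tau/L_0)^C$ everywhere on $\mathcal C_i\times\mathcal C_j$. One more application through $\mathcal C_j$ gives such a bound on $S\times S$.

Hence $S$ is $L$-connected, with a constant that does not depend on the number of past iterations. Extend returns a candidate of error $\preccurlyeq\theta_*$ on an $L^C$-connected set. By the choice of $\theta_*$, Refine applies with $L^C$ in place of $L$. It restores the error $\theta_*$ in $O(\log L)$ calls.

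**Termination.** An addition raises $\Phi_j$ by at least $5\tau$, and a removal lowers it by at most $3\tau$. So each move raises $\Phi_j(S)-4\tau\cdot\#\{\text{cells of }S\}$ by at least $\tau$. There are at most $L_0^C/\tau$ moves.

At the end, every tested cell has gain at most $7\tau$, so $\mathcal D(S^j,\mathcal C_t)\le L_0^C\sqrt\tau$ by (13). An untested cell $\mathcal C_t$, $t<j$, has only small blocks to $S^j$. It obeys the same bound by (5), applied with $\beta=K(\cdot,y)$ for $y\in\mathcal C_t$.

**Accuracy.** Let $U_x$ be the set of all points of the cells that precede $x$. By Lemma 8(b) and (d), the conditional intensity of $Y$ in this order is $\lambda_{U_x}(x)$. So $Y$, restricted to the cells, is generated by that selection rule [Daley and Vere-Jones, 2003, Ch. 7].

Run it and $\hat\lambda$ on the same Poisson points and the same coins. They disagree with probability at most
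$$\int\mathbb E\,|\hat\lambda(x\mid Y\cap U_x)-\lambda_{U_x}(x)|\,d\pi(x).$$
For $x\in\mathcal C_j$, inequality (5) and the monotonicity of $w$ give
$$\mathbb E\big(\lambda_{U_x}(x)-\lambda_{V_x}(x)\big)^2\le L_0^C\int_{U_x\setminus S^j}w_{S^j}(x,\cdot)\,d\pi .$$
Integrated over all cells, this is at most $L_0^C\sqrt\tau$. By Lemma 10, the integrated mean of $|\hat\lambda-\lambda_{V_x}|$ is at most $L^C\theta_*^c$. Our choices of $\tau$ and $\theta_*$ make the disagreement probability at most $\varepsilon/2$.

Thinning, the added Poisson points and the uncovered region cost at most $\varepsilon/10$ each. Every step takes time $(R/\varepsilon)^C$, and a union bound controls the failure probability. ∎

### C.7 Proof of Corollary 7

Take $\mu$ uniform on $[0,\ell]^d$ and let $\mathcal H$ be the Sobolev space of order $\alpha$. The kernel is $\ell^d\int f(\omega)\cos(2\pi\omega\cdot(x-y))\,d\omega$. A sine or cosine of frequency $\omega$ has squared norm $O(\ell^d(1+|\omega|^2)^\alpha)$ in $\mathcal H$. So the process on the box lies in $\mathcal P(R)$ with $R=O(\ell^{2d}B)$.

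Let $s$ be the sample size required by Theorem 6. Cut the observed cube into $n$ translates of the box and choose $s$ of them at random. Since $0\le f\le1$, the stationary kernel has squared $L^2(\mathbb R^d)$ norm at most $B$. The squared norms of the blocks between chosen boxes thus have expected sum at most $s^2\ell^dB/(n-1)$.

Regularize the process on the union of these boxes so slightly that it changes with probability at most $\varepsilon$. This needs a size parameter polynomial in $s,\ell,B,1/\varepsilon$. Apply Lemma 9 to split off one box at a time. For polynomial $n$, the $s$ patterns are within $O(\varepsilon)$ of independent samples. Apply Theorem 6(a) and rescale $\varepsilon$. ∎
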